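# Group Symmetry and the Geodesic Convex Hull of Toeplitz Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a covariance structure survives when it is relaxed to a geodesically convex constraint. Circulant and persymmetric covariances form geodesically convex sets, but the Toeplitz covariances lying between them do not. We prove that the geodesic convex hull of the $p\times p$ Toeplitz covariances is the whole persymmetric set. The only exceptions are the real cases $p=3,4,5$, where we also find the hull. The hull is filled after $\lceil\log_2p\rceil+5$ rounds of geometric means, and this is optimal up to the additive constant. Locally, the hull of any Toeplitz neighborhood of a matrix contains a persymmetric neighborhood of it. We then show that, for two broad classes of real, complex and quaternion structures, the hull is exactly the fixed-point set of the structure's symmetry group. Examples include sensor arrays of any geometry, banded covariances and generic linear models.

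## I. Introduction

Covariance estimation in signal processing often has to cope with heavy tails and few samples at once. The first difficulty calls for robust likelihoods, and the second for structural constraints. Tyler's objective and the generalized Gaussian negative log-likelihood are convex along the geodesics of the manifold of positive definite matrices [1], [2]. Their local minima therefore remain global under any geodesically convex ($g$-convex) constraint.

Building on the Gaussian theory of [3], Soloveychik and Wiesel [4] proved that the covariances invariant under a group of orthogonal matrices form a $g$-convex set. Their examples are the circulant, persymmetric, proper complex and proper quaternion structures. The resulting estimator was analyzed in [5], and general $g$-convex constraints and penalties are treated in [6].

The Toeplitz structure of stationary signals is missing from this list, although it lies between the first two examples. Geodesics are known to destroy it [7], [8]. The remedies in use include other means and metrics [7], [9], and convex relaxation of the estimating equation [10]. The most direct remedy would be to pass to the smallest $g$-convex set containing the Toeplitz covariances. To our knowledge, this set has not been studied. Toeplitz matrices have $O(p)$ parameters and persymmetric ones have about $p^2/4$ or more, so there appears to be much room for a useful relaxation.

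Our main result is that there is no such room. Outside three exceptional real dimensions, every persymmetric covariance is an iterated geometric mean of fewer than $64p$ Toeplitz covariances, and order $p$ of them are necessary. This construction uses ill-conditioned matrices, but a second theorem shows that a local version holds in arbitrarily small neighborhoods, in every dimension. A third theorem gives a converse to [4]: for many structures, group symmetry is the only prior knowledge that a $g$-convex relaxation retains.

The closest geometric work is that of Kleiner and Leeb [11]. They proved rigidity of closed convex sets with Zariski dense stabilizer in higher rank symmetric spaces, and of top-dimensional subbuildings at infinity. Our third theorem is an elementary relative of these results, and our exceptional $2\times2$ blocks correspond to their rank one factors. Their theory concerns closures and behavior at infinity. It gives neither a number of rounds nor a local statement. In a generic Riemannian manifold, no finite number of rounds need fill a hull [12]. Our first theorem is also an analogue of the result of Ye and Lim that every matrix is a product of $O(p)$ Toeplitz matrices [13], and we borrow their doubling step from generic matrices to all matrices.

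We first review geodesic convexity and develop a tool for computing hulls. We then treat Toeplitz matrices and general structures, and end with examples and consequences for estimation.

## II. Geodesic Convexity

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, with scalars acting on $\mathbb F^p$ from the right. Let $\mathcal P(p)$ be the set of positive definite Hermitian $p\times p$ matrices over $\mathbb F$. The geodesic from $A$ to $B$ is
$$A\#_tB=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^tA^{1/2},\qquad t\in[0,1].$$
Its midpoint $A\#B$ is the geometric mean. We use the following standard facts [14, Ch. 4 and 6], which extend to $\mathbb H$ through the real representation.

- Geodesics commute with inversion and with congruences $Q\mapsto X^*QX$. Also $(aA)\#_t(bB)=a^{1-t}b^t\,A\#_tB$ for $a,b>0$.
- The mean is monotone in each argument. On diagonal matrices it acts entrywise.
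- $G=A\#B$ is the unique positive definite solution of $GA^{-1}G=B$.

The last fact and the Cauchy–Schwarz inequality give
$$|x^*(A\#B)y|^2\le (x^*Ax)(y^*By).\tag{1}$$

**Definition 1.** A set is *$g$-convex* if it contains the geodesic between any two of its points. The smallest $g$-convex set containing $\mathcal S$ is denoted by $\operatorname{hull}(\mathcal S)$. Starting from $\mathcal G_0=\mathcal M_0=\mathcal S$, put
$$\mathcal G_{k+1}=\{A\#_tB: A,B\in\mathcal G_k,\ t\in[0,1]\},\qquad \mathcal M_{k+1}=\{A\#B: A,B\in\mathcal M_k\}.$$

Both sequences increase, $\mathcal M_k\subset\mathcal G_k$, and $\operatorname{hull}(\mathcal S)=\bigcup_k\mathcal G_k$. No closure is taken. If $\mathcal S$ is a cone, meaning that it is invariant under positive scaling, then so are all these sets.

For a group $\mathcal K$ of real-linear isometries of $\mathbb F^p$, let $\mathcal F(\mathcal K)$ be the set of matrices in $\mathcal P(p)$ that commute with every element of $\mathcal K$. This set is $g$-convex by [4, Theorem 1].

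We need a version of the familiar tangent cone criterion for interior points (compare [12]) that applies to sets which may not be closed.

**Lemma 1.** *Let $\mathcal N$ be a $g$-convex subset of a real linear space $\mathcal J$ of Hermitian matrices, and let $Q\in\mathcal P(p)$ lie in its closure. Then*
$$\mathcal D=\{Z\in\mathcal J:\ \operatorname{dist}(Q+sZ,\mathcal N)=o(s)\text{ as }s\downarrow0\}$$
*is a convex cone. If $\mathcal D=\mathcal J$, then $\mathcal N$ contains a neighborhood of $Q$ in $\mathcal J$.*

*Proof.* Uniformly for $t\in[0,1]$ and bounded $Z_0,Z_1$,
$$(Q+sZ_0)\#_t(Q+sZ_1)=Q+s\big((1-t)Z_0+tZ_1\big)+O(s^2).$$
This proves the first claim.

Suppose $\mathcal D=\mathcal J$, and identify $\mathcal J$ with $\mathbb R^d$. For each vertex $Z$ of $[-1,1]^d$, choose a point $Q+sZ+o(s)$ in $\mathcal N$. Interpolate these points by geodesics, one coordinate at a time. For small $s$ this gives a continuous map $\Psi:[-1,1]^d\to\mathcal N$ with
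$$\Psi(Z)=Q+s(Z+r(Z)),\qquad \|r(Z)\|_\infty\le\tfrac12 .$$
If $\|Z'\|_\infty\le\frac12$, Brouwer's theorem gives a fixed point of $Z\mapsto Z'-r(Z)$. At that point $\Psi(Z)=Q+sZ'$. ∎

## III. Collapsible Subspaces

Geometric means of noncommuting matrices are hard to compute exactly, but monotonicity makes them easy to follow up to constant factors. For two families of matrices, write $A\asymp B$ if $c^{-1}B\preceq A\preceq cB$ with $c$ independent of the parameters. Fix a cone $\mathcal S\subset\mathcal P(p)$.

**Definition 2.** A subspace $N\subset\mathbb F^p$ belongs to $\Lambda_k$ if there is a continuous curve $Q(\varepsilon)\in\mathcal M_k$, $0<\varepsilon\le1$, such that
$$Q(\varepsilon)\asymp A+\varepsilon I,$$
where $A\succeq0$ has kernel $N$. We call $N$ *collapsible* if it belongs to some $\Lambda_k$.

The choice of $A$ is irrelevant. In any basis in which $N$ is a coordinate subspace, the condition says that $Q(\varepsilon)$ is comparable to the diagonal matrix with $\varepsilon$ on $N$ and $1$ elsewhere.

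**Lemma 2.**

(a) *If $\mathcal S$ is convex in the ordinary sense and $A$ lies in its closure, then $\ker A\in\Lambda_0$.*

(b) *If $N_1,N_2\in\Lambda_k$ and $N_1\cap N_2=0$, then $N_1+N_2\in\Lambda_{k+1}$.*

(c) *If $N_1,N_2\in\Lambda_k$ and $N_1+N_2=\mathbb F^p$, then $N_1\cap N_2\in\Lambda_{k+1}$.*

*Proof.* For (a), use $A+\varepsilon Q_0$ with $Q_0$ in the relative interior of $\mathcal S$.

For (b) and (c), choose a basis in which both subspaces are coordinate subspaces. Let $Q_1,Q_2$ be their curves and put $G=Q_1(\varepsilon^2)\#Q_2(\varepsilon^2)$. In case (b), $G$ is comparable to the diagonal matrix with $\varepsilon$ on $N_1+N_2$ and $1$ elsewhere. In case (c), the entries are $\varepsilon^2$ on $N_1\cap N_2$ and $\varepsilon$ elsewhere, so we use $G/\varepsilon$. ∎

The next lemma removes the unknown constant factors.

**Lemma 3.** *Let $x_1,\dots,x_p$ be a basis whose lines belong to $\Lambda_k$, and let $\ell=\lceil\log_2p\rceil$. Then $\big(\sum_ix_ix_i^*\big)^{-1}$ lies in the closure of $\mathcal M_{k+\ell+1}$.*

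*Proof.* Apply the congruence by $X=[x_1\cdots x_p]$. We may then assume that the basis is the standard one and that the target is $I$. Let $Q_i$ be the curve of the $i$-th line.

For $D=\operatorname{diag}(d_1,\dots,d_p)$ with $0<d_i\le1$, take the matrices $Q_i(d_i^{2^\ell})$ together with $2^\ell-p$ copies of a fixed element of $\mathcal S$. Take their means along a complete binary tree. The result lies in $\mathcal M_{k+\ell}$ and is comparable to $D$, uniformly in $D$. Apply this to $D/\|D\|$ and multiply by $\|D\|$. We obtain a continuous map $A(\cdot)$ from all positive diagonal matrices to $\mathcal M_{k+\ell}$ with
$$c^{-1}D\preceq A(D)\preceq cD .$$

For $\tau>1$ put $R=\operatorname{diag}(\tau,\tau^2,\dots,\tau^p)$ and
$$G(D)=A(DR)\,\#\,A(DR^{-1})\in\mathcal M_{k+\ell+1}.$$
By monotonicity, $c^{-1}D\preceq G(D)\preceq cD$. Hence $(d_i)\mapsto(d_i/G(D)_{ii})$ maps $[c^{-1},c]^p$ continuously into itself. At a fixed point, every diagonal entry of $G(D)$ equals $1$. For $i<j$, inequality (1) gives
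$$|G(D)_{ij}|^2\le A(DR)_{ii}\,A(DR^{-1})_{jj}\le c^2d_id_j\tau^{i-j}\le c^4/\tau .$$
Letting $\tau\to\infty$ completes the proof. ∎

## IV. The Toeplitz Hull

In this section $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Let $\mathcal T$ be the set of Toeplitz matrices in $\mathcal P(p)$, and let $J$ be the exchange matrix. The persymmetric covariances are
$$\mathcal B=\{Q\in\mathcal P(p): J\bar QJ=Q\}.$$
They are the covariances commuting with $x\mapsto J\bar x$, so $\mathcal B$ is $g$-convex. It contains $\mathcal T$.

We identify $x\in\mathbb F^p$ with the polynomial $x(z)=\sum_{j=0}^{p-1}x_jz^j$. Define $v_\theta\in\mathbb C^p$ by
$$v_\theta^*x=e^{-i(p-1)\theta/2}\,x(e^{i\theta}),$$
so that $v_{-\theta}=\bar v_\theta=Jv_\theta$. Put $H_\theta=v_\theta v_\theta^*$ in the complex case and $H_\theta=\operatorname{Re}(v_\theta v_\theta^*)$ in the real case. The matrices $H_\theta$ span the Hermitian Toeplitz matrices, and $x^*H_\theta x=|x(e^{i\theta})|^2$.

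In the real case, $\mathcal B$ consists of the covariances that are block diagonal with respect to $V_\pm=\{x:Jx=\pm x\}$. These spaces have dimensions $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$. If one of them has dimension $m$, it consists of the palindromic polynomials of formal degree $2m-2$ multiplied by a fixed factor $w$. For even $p$, $w=1\pm z$ on $V_\pm$. For odd $p$, $w=1$ on $V_+$ and $w=1-z^2$ on $V_-$.

A block of dimension two occurs exactly when $p\in\{3,4,5\}$. Such a block has the basis $a=(1+z^2)w$, $b=2zw$. In these three real cases, let $\Omega$ be the proper subset of $\mathcal B$ defined by
$$a^TQa<b^TQb\quad\text{for each block of dimension two.}\tag{2}$$
For $p=3$ this reads $Q_{11}+Q_{13}<2Q_{22}$. In all other cases, real or complex, let $\Omega=\mathcal B$.

### A. The global hull

**Theorem 1.** *We have $\operatorname{hull}(\mathcal T)=\Omega$. More precisely, for $\mathcal S=\mathcal T$:*

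(a) *$\mathcal M_k=\Omega$ for $k=\lceil\log_2p\rceil+5$;*

(b) *$\mathcal G_k$ has measure zero in $\mathcal B$ for $k\le\log_2p-2$.*

*Proof.* For $p\le2$ we have $\mathcal T=\mathcal B$, so let $p\ge3$.

*Step 1: the hull lies in $\Omega$.* Only (2) needs an argument. On the unit circle, $|b|^2-|a|^2=|y|^2$ with $y=(1-z^2)w$. Hence
$$b^TQb-a^TQa=y^TQy$$
for $Q=H_\theta$, and so for every symmetric Toeplitz $Q$. This gives $\mathcal T\subset\Omega$.

For a positive definite $2\times2$ matrix $M$ and $t\in[0,1]$, interpolate $\lambda^t$ linearly at the eigenvalues of $M$. This writes $M^t$ as a nonnegative combination of $I$ and $M$. On a block of dimension two, each point of a geodesic is thus a nonzero nonnegative combination of the endpoints. Therefore (2) is preserved and $\Omega$ is $g$-convex.

*Step 2: an open set of collapsible lines.* Call a nonzero vector *circular* if its polynomial has $p-1$ distinct roots $e^{i\theta_j}$ on the unit circle. Its line is the kernel of $\sum_jH_{\theta_j}$, so it belongs to $\Lambda_0$ by Lemma 2(a).

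Let $V$ be one of $V_\pm$ in the real case. In the complex case, let $V$ be the real space $\{x:J\bar x=x\}$, which spans $\mathbb C^p$. Then $V$ contains circular vectors. In the real case take
$$w\prod_{j=1}^{\dim V-1}(1-2c_jz+z^2),\qquad c_j\in(-1,1)\text{ distinct}.\tag{3}$$
In the complex case, every circular vector has a unimodular multiple in $V$.

The function $\theta\mapsto v_\theta^*x$ is real for all $x\in V$, or purely imaginary for all $x\in V$. Its simple zeros thus persist under small perturbations within $V$. Hence the circular vectors form a nonempty open subset of $V$.

*Step 3: if $\dim V\ge3$, almost every line of $V$ belongs to $\Lambda_3$.* Fix $0<\theta_1<\theta_2<\pi$ and let $N_0=\ker(H_{\theta_1}+H_{\theta_2})\in\Lambda_0$. Since $\dim V\ge3$, Step 2 provides a circular $f_0\in N_0\cap V$. Let $g$ be any vector in $V\setminus N_0$.

In the real case, let $V'$ be the other block, so that $\dim V'\ge2$. The space $N_0$ consists of the multiples of a palindromic quartic. It is therefore the sum of subspaces of codimension two in $V$ and in $V'$. Choose circular $u_1,u_2\in V'$ spanning a complement of $N_0\cap V'$ in $V'$. For small $\delta>0$ the vector $f_0+\delta g$ is circular, and Lemma 2(b) gives
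$$N_1=\big(N_0\oplus\langle f_0+\delta g\rangle\big)\oplus\big(\langle u_1\rangle\oplus\langle u_2\rangle\big)\in\Lambda_2 .$$
In the complex case $N_0$ has codimension two, and we take $N_1=N_0\oplus\langle f_0+\delta g\rangle$.

In both cases $N_1$ is a hyperplane that contains $g$ and does not contain $V$. Choose a circular $f\in V\setminus N_1$. For small $\delta>0$,
$$N_2=\langle f\rangle\oplus\langle f+\delta g\rangle\in\Lambda_1 .$$
Now $N_1+N_2=\mathbb F^p$ and $N_1\cap N_2=\langle g\rangle$. Lemma 2(c) gives $\langle g\rangle\in\Lambda_3$.

*Step 4: density.* Let $Q\in\Omega$. There is a $Q$-orthonormal basis $x_1,\dots,x_p$ contained in $V_+\cup V_-$ in the real case, and in $V$ in the complex case. For any such basis, $Q=(\sum_ix_ix_i^*)^{-1}$.

In a block of dimension one, the basis vector is circular by (3). In a block of dimension two, use multiples of $a\pm cb$, where $c=(a^TQa/b^TQb)^{1/2}$. These vectors are $Q$-orthogonal. They are circular by (3), because (2) gives $c<1$. In larger blocks, an arbitrarily small perturbation moves the basis vectors out of $N_0$, and Step 3 applies. By Lemma 3, $\mathcal M_{\ell+4}$ is dense in $\Omega$, where $\ell=\lceil\log_2p\rceil$.

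*Step 5: from density to equality.* The graph of the mean is semialgebraic, since it is given by $GA^{-1}G=B$ and $G\succ0$. By the Tarski–Seidenberg theorem, $\Omega\setminus\mathcal M_{\ell+4}$ is semialgebraic. It has empty interior in $\mathcal B$, so it is nowhere dense [15, Ch. 2].

Fix $Q\in\Omega$. The map $X\mapsto QX^{-1}Q$ is a homeomorphism of $\mathcal B$ fixing $Q$, and $\Omega$ is open in $\mathcal B$. Hence there is an $X$ near $Q$ such that both $X$ and $QX^{-1}Q$ lie in $\mathcal M_{\ell+4}$. Their mean is $Q$. This proves (a).

*Step 6: the lower bound.* Let $n=\dim\mathcal T$. A point of $\mathcal G_k$ is a smooth function of $2^k$ Toeplitz matrices of determinant one, $2^k-1$ geodesic parameters and one scale factor. These are $2^kn$ parameters in total, and $2^k\le p/4$. In the real case $n=p$ and $\dim\mathcal B\ge p(p+2)/4$. In the complex case $n=2p-1$ and $\dim\mathcal B=p(p+1)/2$. In both cases $2^kn<\dim\mathcal B$, which proves (b). ∎

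### B. The local hull

One might hope to escape Theorem 1 by relaxing only a small, well-conditioned part of $\mathcal T$. The next result rules this out.

**Theorem 2.** *Let $p\ge1$, let $Q\in\mathcal T$, and let $\mathcal U$ be a neighborhood of $Q$ in $\mathcal T$. Then $\operatorname{hull}(\mathcal U)$ contains a neighborhood of $Q$ in $\mathcal B$.*

*Proof.* Apply Lemma 1 with $\mathcal N=\operatorname{hull}(\mathcal U)$ and $\mathcal J=\operatorname{span}\mathcal B$. Every Hermitian Toeplitz $H$ belongs to $\mathcal D$. So does $-HQ^{-1}H$, because
$$(Q+\sqrt sH)\#(Q-\sqrt sH)=Q-\tfrac s2HQ^{-1}H+O(s^2).$$
Suppose $\mathcal D\ne\mathcal J$. Then $\mathcal D$ lies in a half-space, so there is a nonzero $Y\in\mathcal J$ with
$$\operatorname{tr}(YH)=0,\qquad q(H):=\operatorname{tr}(YHQ^{-1}H)\ge0$$
for all such $H$. We show that $Y=0$. We will use the fact that a nonnegative quadratic form vanishing on a spanning set is identically zero.

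Put $\kappa(\theta,\phi)=v_\theta^*Q^{-1}v_\phi$ and $\eta(\theta,\phi)=v_\theta^*Yv_\phi$. By persymmetry, these analytic functions are real and symmetric. Also $\kappa(\theta,\theta)>0$ and $\eta(\theta,\theta)=\operatorname{tr}(YH_\theta)=0$.

*Complex case.* The bilinear form of $q$ takes the value $\kappa(\theta,\phi)\eta(\theta,\phi)$ at $(H_\theta,H_\phi)$. Thus $q(H_\theta)=0$ for all $\theta$, so $q\equiv0$ and $\kappa\eta\equiv0$. Analyticity gives $\eta\equiv0$, that is, $Y=0$.

*Real case.* Now $\kappa$ and $\eta$ are unchanged when both arguments change sign. The bilinear form of $q$ at $(H_\theta,H_\phi)$ is
$$\tfrac12\big[\kappa(\theta,\phi)\eta(\theta,\phi)+\kappa(\theta,-\phi)\eta(\theta,-\phi)\big].\tag{4}$$

Let $\psi$ be the orthonormal polynomial of degree $p-1$ for the inner product $Q$, and let $\tilde\psi(z)=z^{p-1}\psi(1/z)$. The zeros of $\psi$ lie in the open unit disk, and the Christoffel–Darboux formula holds [16, Theorems 1.7.1 and 2.2.7]:
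$$(1-z\bar\zeta)\sum_{j,l=0}^{p-1}(Q^{-1})_{jl}z^j\bar\zeta^{\,l}=\tilde\psi(z)\overline{\tilde\psi(\zeta)}-z\bar\zeta\,\psi(z)\overline{\psi(\zeta)} .$$
Thus $\beta=z\psi/\tilde\psi$ is a Blaschke product of degree $p$ with real coefficients. It takes each unimodular value at exactly $p$ distinct points of the circle. Moreover,
$$\kappa(\theta,\phi)=0\iff e^{i\theta}\ne e^{i\phi}\ \text{ and }\ \beta(e^{i\theta})=\beta(e^{i\phi}).\tag{5}$$

The equation $\beta(e^{i\theta})=\pm1$ has $p+1$ solutions in $[0,\pi]$, including both endpoints. At the interior solutions, $\kappa(\theta,-\theta)=0$ by (5). At the endpoints, $v_{-\theta}=\pm v_\theta$, so $\eta(\theta,-\theta)=0$. By (4), $q(H_\theta)=0$ at all these solutions. The corresponding $H_\theta$ span the symmetric Toeplitz matrices, because a nonzero cosine polynomial of degree below $p$ has fewer than $p$ zeros in $[0,\pi]$. Hence $q\equiv0$, and (4) vanishes identically.

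Fix $\phi$ with $\beta(e^{i\phi})\ne\pm1$. By (5), $\kappa(\cdot,\phi)$ has $p-1$ distinct zeros modulo $2\pi$, and $\kappa(\cdot,-\phi)$ vanishes at none of them. By (4), $\eta(\cdot,-\phi)$ vanishes at all of them. Up to the common factor $e^{-i(p-1)\theta/2}$, these functions are polynomials of degree at most $p-1$ in $e^{i\theta}$. Therefore
$$\eta(\cdot,-\phi)=c\,\kappa(\cdot,\phi)$$
for a constant $c$. At $\theta=-\phi$ the left side is zero, while $\kappa(-\phi,\phi)\ne0$ by (5). Hence $c=0$ and $Yv_{-\phi}=0$. This holds for all but finitely many $\phi$ modulo $2\pi$, so $Y=0$. ∎

## V. Hulls and Matrix Group Symmetry

We return to $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. Let $\mathcal S\subset\mathcal P(p)$ be a convex cone with real span $\mathcal L$. After a congruence we may assume that $I\in\mathcal S$. Let $\mathcal K$ be the group of all real-linear isometries of $\mathbb F^p$ commuting with $\mathcal S$. The theorem of [4] gives $\operatorname{hull}(\mathcal S)\subset\mathcal F(\mathcal K)$, and we now give conditions for equality.

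We use a form of von Staudt's classical coordinatization argument.

**Lemma 4.** *Let $m\ge3$, and let $\Pi$ be a set of lines that spans $\mathbb F^m$ and is not contained in the union of two complementary proper subspaces. Suppose that whenever two subspaces spanned by lines of $\Pi$ meet in a line, that line belongs to $\Pi$. Then, in a suitable basis, $\Pi$ consists of the lines spanned by the nonzero vectors of $\mathbb E^m$, for some division subring $\mathbb E\subset\mathbb F$.*

*Proof.* Write $x\in\Pi$ if the line of $x$ belongs to $\Pi$, and choose a basis $e_1,\dots,e_m\in\Pi$. Let $x_T$ be the restriction of $x$ to a set $T$ of coordinates. If $x\in\Pi$ and $x_T\ne0$, then $x_T\in\Pi$, since
$$\langle x_T\rangle=\langle x,\,e_i:i\notin T\rangle\cap\langle e_i:i\in T\rangle .$$
Conversely, if $x_l\ne0$ and $i,j,l$ are distinct, then
$$\langle x\rangle=\langle x-e_ix_i,\,e_i\rangle\cap\langle x-e_jx_j,\,e_j\rangle .$$
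Induction on the support now shows that, when $x_l\ne0$,
$$x\in\Pi\iff x_{\{l,i\}}\in\Pi\ \text{ for all }i\ne l.\tag{6}$$

For $i\ne j$ put $E_{ij}=\{c:e_i-e_jc\in\Pi\}$. If $0\ne c\in E_{ij}$, then $c^{-1}\in E_{ji}$. For distinct $i,j,l$, the plane $\langle e_i-e_jc,\ e_j-e_ld\rangle$ meets $\langle e_i,e_l\rangle$ in the line of $e_i-e_ldc$. Hence
$$E_{jl}E_{ij}\subset E_{il}.\tag{7}$$
It follows that "$i=j$ or $E_{ij}\ne\{0\}$" is an equivalence relation. The support of each $x\in\Pi$ lies in one class, so by hypothesis there is only one class.

Rescale the basis so that $1\in E_{1j}$ for all $j>1$. By (7), every $E_{ij}$ contains $1$, and then all the $E_{ij}$ equal a single set $\mathbb E$. This set contains $0$ and is closed under products and under inverses of nonzero elements.

Let $c,d\in\mathbb E$. By (6), $y=e_1-e_2c-e_3d\in\Pi$. Taking $c=d=1$ and restricting to $\{2,3\}$ gives $-1\in\mathbb E$. Intersecting $\langle y,e_3-e_2\rangle$ with $\langle e_1,e_2\rangle$ gives $c+d\in\mathbb E$. So $\mathbb E$ is a division ring, and (6) finishes the proof. ∎

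**Theorem 3.** *Assume that one of the following holds.*

(A) *The rank one matrices in the closure of $\mathcal S$ span $\mathcal L$.*

(B) *$\mathcal S=\mathcal L\cap\mathcal P(p)$, and no nonzero polynomial on $\mathcal L$ of degree less than $p$ vanishes on the relative boundary of $\mathcal S$.*

*If no minimal $\mathcal S$-invariant subspace of $\mathbb F^p$ has dimension two, then*
$$\operatorname{hull}(\mathcal S)=\mathcal F(\mathcal K).$$

*Proof.* Put $\mathcal S'=\mathcal S^{-1}$ in case (A) and $\mathcal S'=\mathcal S$ in case (B). Collapsibility refers to $\mathcal S'$.

*Step 1: there is a set $\mathcal A$ of nonzero vectors with collapsible lines such that*
$$\operatorname{span}_{\mathbb R}\{aa^*:a\in\mathcal A\}=\operatorname{span}_{\mathbb R}(\mathcal S')^{-1}.\tag{8}$$
In case (A), take the vectors $a\neq0$ with $aa^*$ in the closure of $\mathcal S$. For $Q_0$ in the relative interior of $\mathcal S$, the curve $\varepsilon(aa^*+\varepsilon Q_0)^{-1}$ collapses $\langle a\rangle$.

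In case (B), take the vectors spanning one-dimensional kernels of boundary matrices, and use Lemma 2(a). To verify (8), define the adjugate of a Hermitian matrix with spectral decomposition $A=\sum_i\lambda_iu_iu_i^*$ by
$$\operatorname{adj}A=\sum_i\Big(\prod_{j\ne i}\lambda_j\Big)u_iu_i^*=\sum_{k=0}^{p-1}(-1)^k\sigma_{p-1-k}(\lambda)A^k .$$
Here the $\sigma_k$ are the elementary symmetric functions. By Newton's identities this is a polynomial map of degree $p-1$, over $\mathbb H$ as well.

On $\mathcal S$, the adjugate is a positive multiple of the inverse. On the boundary, it is a positive multiple of $aa^*$ if the kernel is $\langle a\rangle$, and zero if the kernel is larger. Continuity gives the inclusion $\subset$ in (8). Conversely, suppose that a linear functional $\varphi$ annihilates every $aa^*$. Then $\varphi\circ\operatorname{adj}$ vanishes on the boundary, and hence on $\mathcal L$ by (B). So $\varphi$ annihilates $\mathcal S^{-1}$.

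*Step 2: the blocks.* Decompose $\mathbb F^p$ orthogonally into minimal $\mathcal S$-invariant subspaces $V_j$, of dimensions $m_j\ne2$. By (8), the matrices $aa^*$ have the same common invariant subspaces as $\mathcal S$. Thus each $a\in\mathcal A$ lies in some $V_j$. Since $I$ is a real combination of the $aa^*$, the orthogonal projector $P_j$ onto $V_j$ is a real combination of those with $a\in V_j$. In particular, $\mathcal A\cap V_j$ spans $V_j$.

Suppose $\mathcal A\cap V_j\subset U\cup U'$, where $V_j=U\oplus U'$ nontrivially. Then $P_j$ is a sum of two Hermitian matrices with ranges in $U$ and $U'$. These must be the projectors of the decomposition, so $U\perp U'$. Then $U$ is invariant under every $aa^*$, which contradicts minimality.

*Step 3: the collapsible lines.* Let $N_1,N_2\subset V_j$ be spanned by collapsible lines. Choose a complement $U$ of $N_1+N_2$ in $\mathbb F^p$ spanned by vectors of $\mathcal A$. By Lemma 2(b), $N_1\oplus U$ and $N_2$ are collapsible. By Lemma 2(c), so is their intersection, which equals $N_1\cap N_2$.

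When $m_j\ge3$, Lemma 4 therefore applies to the collapsible lines of $V_j$. It gives a basis, written as a $p\times m_j$ matrix $B_j$, and a division ring $\mathbb E_j$. When $m_j=1$, take any basis and $\mathbb E_j=\mathbb R$. The closure $\mathbb F_j$ of $\mathbb E_j$ is a real subalgebra of $\mathbb F$ containing $1$, so it is closed under conjugation.

*Step 4: the hull.* Put
$$\mathfrak A=\Big\{\sum_jB_jM_jB_j^*:\ M_j\in\mathbb F_j^{m_j\times m_j}\Big\}.$$
This space contains every $aa^*$. Hence $P_j=B_jC_jB_j^*$ with $C_j$ positive definite over $\mathbb F_j$. Replacing $B_j$ by $B_jC_j^{1/2}$ in the definition leaves $\mathfrak A$ unchanged and makes the columns orthonormal. So $\mathfrak A$ is a real algebra that contains $I$ and is closed under adjoints.

The commutant of $\mathfrak A$ among real-linear maps is spanned by its group $\mathcal K_0$ of isometries. Indeed, its symmetric elements are combinations of spectral projectors, and its skew elements are derivatives of one-parameter groups in $\mathcal K_0$. The double commutant theorem now gives
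$$\mathfrak A\cap\mathcal P(p)=\mathcal F(\mathcal K_0).$$
This set is $g$-convex and closed under inversion. By (8), it contains $\operatorname{hull}(\mathcal S')$.

Each $Q$ in this set satisfies $Q^{-1}=\sum_jB_jM_jM_j^*B_j^*$ with $M_j$ invertible over $\mathbb F_j$. Approximate each $M_j$ by an invertible matrix $M_j'$ over $\mathbb E_j$. The columns of the matrices $B_jM_j'$ form a basis with collapsible lines. By Lemma 3, $\operatorname{hull}(\mathcal S')$ is dense in $\mathcal F(\mathcal K_0)$. Lemma 1, applied in the Hermitian part of $\mathfrak A$, shows that the two sets are equal.

Inversion preserves geodesics, so $\operatorname{hull}(\mathcal S)=\mathcal F(\mathcal K_0)$ in both cases. Finally $\mathcal K_0\subset\mathcal K$, and therefore
$$\mathcal F(\mathcal K)\subset\mathcal F(\mathcal K_0)=\operatorname{hull}(\mathcal S)\subset\mathcal F(\mathcal K).\qquad∎$$

Neither hypothesis can simply be dropped. The cone of real $2\times2$ covariances with $Q_{11}<2Q_{22}$ satisfies (A), is $g$-convex, and has $\mathcal K=\{\pm I\}$. For the covariances in $\operatorname{span}\{I,\operatorname{diag}(1,0,-1)\}$, both (A) and (B) fail. Their hull satisfies $Q_{22}^2\ge Q_{11}Q_{33}$, whereas $\mathcal F(\mathcal K)$ contains all diagonal covariances.

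## VI. Examples and Applications

### A. Circulant

Theorem 1 identifies the best outer $g$-convex approximation of $\mathcal T$. The customary inner approximation cannot be enlarged.

**Proposition 1.** *The real circulant covariances form a maximal $g$-convex subset of $\mathcal T$.*

*Proof.* Let $Q$ lie in a $g$-convex subset of $\mathcal T$ that contains all circulant covariances $C$. Then $C\#_tQ$ is Toeplitz for $t\in[0,1]$, and by analyticity for all real $t$. At $t=-1$ we find that $CQ^{-1}C$ is Toeplitz.

Taking $C=I$ shows that $Q^{-1}=(t_{|i-j|})$ is Toeplitz. Now let $C$ tend to $I-\mathbf 1\mathbf 1^T/p$. Up to a common constant, the diagonal entries of the limit are $-2r_i/p$, where the $r_i$ are the row sums of $Q^{-1}$. These entries are equal, so $0=r_{i+1}-r_i=t_i-t_{p-i}$. Thus $Q^{-1}$ is circulant, and so is $Q$. ∎

### B. Sensor arrays

Place $p\ge3$ sensors at distinct points $r_j\in\mathbb R^d$, with steering vector $a(\xi)=(e^{i\xi\cdot r_j})_j$. Let $\Theta\subset\mathbb R^d$ be any nonempty open set, however small. Uncorrelated sources in $\Theta$ with white noise give the cone $\mathcal S$ of matrices
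$$\sigma^2I+\sum_kw_k\,a(\xi_k)a(\xi_k)^*,\qquad \sigma>0,\quad w_k\ge0,\quad \xi_k\in\Theta .$$

**Proposition 2.** *If the array is centrally symmetric, and is numbered so that the reflection reverses the order of the sensors, then $\operatorname{hull}(\mathcal S)=\mathcal B$. If it is not centrally symmetric, the hull consists of all complex covariances.*

*Proof.* By analyticity, the matrices $a(\xi)a(\xi)^*$ have the same span for $\xi\in\Theta$ as for $\xi\in\mathbb R^d$. Averaging over large balls shows that this span contains $I$, so (A) holds.

If $U$ is an invariant subspace, each $a(\xi)$ lies in $U$ or in $U^\perp$. By analyticity, the same alternative holds for all $\xi$. Since these vectors span $\mathbb C^p$, $U$ is trivial. The proof of Theorem 3 thus has a single block, with $\mathbb F_1=\mathbb C$ or $\mathbb R$. In the first case the hull is $\mathcal P(p)$. In the second it is $\{Q:M\bar QM^*=Q\}$ for a unitary $M$.

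In the second case, $M\overline{a(\xi)}=\lambda(\xi)a(\xi)$ with $|\lambda|=1$. For every $j$ this gives
$$\lambda(\xi)=\sum_lM_{jl}\,e^{-i\xi\cdot(r_j+r_l)} .$$
An exponential sum of constant modulus has only one frequency. Otherwise $|\lambda|^2$ would contain the difference of the two frequencies that are extreme in a generic direction. Hence there is a point $s$ such that each $s-r_j$ is a sensor position, and $M$ is a scalar multiple of the corresponding permutation. So the array is centrally symmetric and the hull is $\mathcal B$.

Conversely, central symmetry gives $\mathcal S\subset\mathcal B$, which excludes the first case. ∎

### C. Banded, proper complex and proper quaternion

Fix a connected graph on $p\ge3$ vertices, for example a band. Let $\mathcal S$ consist of the covariances over $\mathbb F$ whose off-diagonal entries vanish outside the edges. Condition (A) holds, with the vectors $e_i$ and $e_i+e_jc$ for edges $ij$ and $c\in\mathbb F$. Connectivity excludes nontrivial invariant subspaces.

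An element of $\mathcal K$ commutes with each $e_ie_i^*$, so it acts coordinatewise by real-linear maps $L_i$. Along an edge, $L_i(cx)=cL_j(x)$ for all $c,x\in\mathbb F$. Thus $\mathcal K$ consists of the right multiplications by unit scalars, and Theorem 3 gives $\operatorname{hull}(\mathcal S)=\mathcal P(p)$. In the real representation of [4], only complex or quaternion properness survives. By inversion, the same holds for sparse inverse covariances.

### D. Generic linear models

Let $\mathbb F=\mathbb R$ and $p\ge3$. Suppose that $\mathcal L$ contains a positive definite matrix, which we normalize to $I$, and that the determinant is an irreducible polynomial on $\mathcal L$. The boundary of $\mathcal L\cap\mathcal P(p)$ has codimension one in $\mathcal L$. The common zeros of two coprime polynomials have codimension at least two. Hence every polynomial vanishing on the boundary is divisible by the determinant, and (B) holds.

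A nontrivial invariant subspace would factor the determinant. So there is one block, with $\mathbb F_1=\mathbb R$, and the hull is $\mathcal P(p)$. By Bertini's theorem, this applies to a generic linear model with as few as three parameters.

### E. Constrained and penalized estimation

**Proposition 3.**

(a) *Suppose $\Omega=\mathcal B$. A $g$-convex penalty $f:\mathcal P(p)\to\mathbb R$ that is bounded above on $\mathcal T$ is constant on $\mathcal B$.*

(b) *Let the true shape matrix be $Q\in\mathcal T$, and let $\mathcal N$ be a $g$-convex set containing a Toeplitz neighborhood of $Q$. Then every consistent estimator of $Q$ with values in $\mathcal B$ lies in $\mathcal N$ with probability tending to one.*

*Proof.* Sublevel sets of $f$ are $g$-convex, so Theorem 1 shows that $f$ is bounded above on $\mathcal B$. Geodesics in $\mathcal B$ extend to all real $t$ within $\mathcal B$, and a convex function on $\mathbb R$ that is bounded above is constant. This proves (a). Part (b) follows from Theorem 2. ∎

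Thus, once persymmetry has been imposed as in [4], any further fixed $g$-convex constraint that is valid for all Toeplitz covariances near the true one is asymptotically inactive.
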